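# Curtailment-Proof Social Optimality for Energy Communities: A Sharp Threshold on the NEM Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic NEM maximizes the welfare of an energy community under the cost-causation principle, but a member can profit by turning down her own solar generation. We determine how far this can be repaired. The setting is one billing period, $H\ge2$ members with known strictly concave utilities, retail and export rates $\pi^+>\pi^->0$, and deterministic mechanisms whose common fixed charge may depend on generation. The largest reward per unit of own generation that an efficient, cost-causal mechanism can guarantee in every community is exactly
$$\pi^- -\Big(1-\frac2H\Big)(\pi^+-\pi^-).$$
Hence such a mechanism can be made curtailment-proof in every community if and only if $(H-2)\pi^+\le 2(H-1)\pi^-$. For large communities, the retail rate may be at most twice the export rate. The bound is attained by one posted nonlinear tariff with an equal dividend, with members' ties broken toward the efficient consumption. Beyond the threshold, some community loses welfare under every cost-causal mechanism. No curtailment-proof, cost-causal mechanism retains a positive fraction of the gain from sharing uniformly over all communities and rates.

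## I. Introduction

An energy community places its members behind one utility meter, so that one member's surplus generation serves another's load. Under net energy metering (NEM), every unit shared in this way avoids the spread between the retail rate and the export rate. The community's pricing mechanism decides who keeps the savings.

Dynamic NEM, due to Alahmed and Tong [1], posts a single price that falls as the community's gross generation rises. It maximizes welfare and satisfies the six axioms of the cost-causation principle. Its analysis takes generation as given, although members control their own inverters. Consider one producer and one consumer with a fixed unit demand. The producer earns $\pi^+g$ for output $g<1$ and $\pi^-g$ for output $g>1$. Whenever $\pi^+>\pi^-$, she gains by discarding a small surplus.

We ask whether this defect belongs to Dynamic NEM or to the axioms themselves. The answer depends on the ratio $\pi^+/\pi^-$, and we find the dividing value for every community size.

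### A. Related Work

Chakraborty et al. [2] applied the cost-causation axioms to solar aggregation with given net consumptions. Flexible demand and welfare optimality were added in [1], and group rationality and storage in [3]. Later work treats operating envelopes, using a two-part price [4], and the scheduling of flexible demands [5]. Fabi et al. [6] axiomatize linear sharing prices for price-taking prosumers.

Closest to our question is the work of Eschenbaum and Greber [7]. They show that strategic prosumers withhold supply on a sharing platform, and they compare several given pricing rules. We optimize over all mechanisms that obey the axioms.

Gains from destroying an endowment are classical in exchange economies. Aumann and Peleg [8] exhibited them for competitive prices. Postlewaite [9] introduced immunity to destruction as a design requirement and showed it to be compatible with efficiency and individual rationality. Our curtailment-proofness is his requirement. Atlamaz and Klaus [10] study it for indivisible goods. Thomson [11] surveys its conflicts with fairness in general exchange economies. Returning an operator's surplus through rebates is also a standard device [12].

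What differs here is that the utility's tariff confines the marginal value of energy to $[\pi^-,\pi^+]$, which makes the conflict quantitative. We know of no earlier threshold for it, and of no earlier mechanism that is efficient, cost-causal and curtailment-proof for all communities over a range of rates with $\pi^+>\pi^-$.

### B. Summary of Results

Define
$$\lambda_H:=\pi^- -\Big(1-\frac2H\Big)(\pi^+-\pi^-)=\frac{2(H-1)\pi^- -(H-2)\pi^+}{H}.\tag{1}$$
For the single-period model of Section II, with known utilities and deterministic mechanisms, we prove the following.

- No efficient, individually rational, profit-neutral and equitable mechanism guarantees more than $\lambda_H$ per unit of own generation in every $H$-member community (Theorem 1).
- A mechanism that we call *Dividend NEM* is efficient and cost-causal, and it guarantees $\lambda_H$ (Theorems 2 and 3). It uses a common fixed credit and favorable tie-breaking. Ties can be removed at an arbitrarily small cost in the guarantee (Proposition 1).
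- If $\lambda_H<0$, some community has an equilibrium welfare loss bounded away from zero under all cost-causal mechanisms (Theorem 4). In large communities with low export rates, curtailment-proof and cost-causal mechanisms can be forced to lose almost all the gain from sharing (Theorem 5).
- For a common posted tariff without a fixed credit, the admissible ratio $\pi^+/\pi^-$ is at most $(H-1)/(H-3)$ when $H\ge4$ (Proposition 2).

## II. Problem Formulation

We use the single-period model of [1], with members $\mathcal H=\{1,\dots,H\}$ and $H\ge2$.

### A. Community Resources

Member $i$ generates $g_i\ge0$ and consumes $d_i\in[\underline d_i,\bar d_i]\subset\mathbb R_+$. Her net consumption is $z_i=d_i-g_i$. The subscript $\mathcal H$ denotes a sum over members.

Her utility $U_i$ is continuous, increasing and strictly concave. The multi-device model of [1] reduces to this one when each member splits her consumption optimally among her devices. Our counterexamples need only one device per member and continuously differentiable utilities. A member is *inflexible* if $\underline d_i=\bar d_i$, and a *producer* if $\bar d_i=0$.

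A *community* is a list of utilities and consumption limits. As in [1], the operator knows this list and meters each $g_i$.

### B. Community Payments

The utility bills the community $P^\pi(z_{\mathcal H})$, where
$$P^\pi(z)=\max\{\pi^+z,\pi^-z\},\qquad \pi^+>\pi^->0.$$
We omit the utility's fixed charge, which can be passed through equally. On her own, member $i$ would obtain
$$S_i^\pi(g_i)=\max_{d}\{U_i(d)-P^\pi(d-g_i)\}.$$

### C. Community Pricing Mechanism

A *mechanism* for a community assigns feasible consumptions $d_i(\mathbf g)$ and payments $P_i(\mathbf g)$ to each generation profile $\mathbf g\in\mathbb R_+^H$. This covers posted tariffs together with the members' responses, personalized prices, and ex-post allocation rules.

A mechanism is *cost-causal* if its outcomes satisfy the six axioms of [1], recalled in Appendix A. Payments may include a fixed charge common to all members. We allow that charge to depend on $\mathbf g$ and to be negative.

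### D. Community Welfare and Curtailment

Member $i$ has surplus $S_i(\mathbf g)=U_i(d_i)-P_i$. A mechanism is *efficient* if its consumptions maximize the welfare $\sum_iU_i(d_i)-P^\pi(z_{\mathcal H})$ at every $\mathbf g$.

A member may deliver any output up to her available generation, and the mechanism sees only the delivered output.

**Definition 1 (Marginal reward).** A mechanism *guarantees reward* $\lambda$ if
$$S_i(\mathbf g+t\mathbf e_i)-S_i(\mathbf g)\ge\lambda t\qquad\text{for all } i,\ \mathbf g,\ t>0.$$
It is *curtailment-proof* if it guarantees reward $0$.

Curtailment-proofness says that full output is a dominant strategy. A standalone NEM customer is guaranteed $\pi^-$. The example in Section I shows that Dynamic NEM guarantees no finite reward, not even a negative one.

## III. Dividend NEM and the Optimal Reward

**Theorem 1 (Limit on the reward).** *For every $H\ge2$ and $\lambda>\lambda_H$, there is an $H$-member community in which no efficient mechanism satisfying individual rationality, profit-neutrality and equity guarantees reward $\lambda$.*

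Equity is the source of this limit. Without it, one could give each member her Shapley value in the welfare game. That rule is efficient, profit-neutral and individually rational. It guarantees $\pi^-$, because a unit of generation adds at least $\pi^-$ to the welfare of every coalition containing its owner.

### A. Optimal Community Pricing

Let $D_i(q)$ be the maximizer of $U_i(d)-qd$, and let $D=\sum_iD_i$. These functions are continuous and nonincreasing. Let $L_i$ be the right derivative of $U_i$, extended by $+\infty$ below $\underline d_i$ and by $-\infty$ from $\bar d_i$ on. Strict concavity gives
$$L_i(d)>q\iff D_i(q)>d.\tag{2}$$

The Dynamic NEM price $p$ equals $\pi^+$ if $g_{\mathcal H}<D(\pi^+)$ and $\pi^-$ if $g_{\mathcal H}>D(\pi^-)$. Otherwise it is any solution of $D(p)=g_{\mathcal H}$ in $[\pi^-,\pi^+]$. Put $d_i^*=D_i(p)$ and $z_i^*=d_i^*-g_i$.

**Dividend NEM.** *Given $\mathbf g$, the operator sets the marginal rate*
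$$r(y)=\begin{cases}\min\big(\{\pi^+\}\cup\{L_j(g_j+y):z_j^*>y\}\big),&y\ge0,\\[2pt] \max\big(\{\pi^-\}\cup\{L_j(g_j+y):z_j^*\le y\}\big),&y<0.\end{cases}\tag{3}$$
*It announces to all members the payment function $T(z)-R$, where*
$$T(z)=\int_0^zr(y)\,dy,\qquad R=\frac1H\sum_{j}\big(T(z_j^*)-pz_j^*\big).\tag{4}$$

*1) Structural properties.* By (2), $z_j^*>y$ holds exactly when $L_j(g_j+y)>p$. Therefore
$$p\le r(y)\le\pi^+\quad(y\ge0),\qquad \pi^-\le r(y)\le p\quad(y<0).\tag{5}$$
So $T$ lies between the Dynamic NEM bill and the utility's bill. The *dividend* $R$ is nonnegative and is fixed before members choose their consumption.

*2) Intuition.* The operator starts from the utility's tariff. It lowers an import rate, or raises an export rate, only where some member needs that concession to make her efficient trade. The resulting profit is shared equally. Under Dynamic NEM, a small change in generation can reprice every unit traded. Here it reprices only a correspondingly small part of the schedule.

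### B. Individual Optimization under Dividend NEM

Each member maximizes $U_i(d)-T(d-g_i)+R$. If $d_i^*$ is among her maximizers, we assume that she chooses it.

**Theorem 2 (Welfare optimality and cost causation).** *In every community, $d_i^*$ is a best response to Dividend NEM. The resulting mechanism is efficient and cost-causal, and $S_i(\mathbf g)\ge S_i^\pi(g_i)+R$.*

**Theorem 3 (Optimal reward).** *In every $H$-member community, Dividend NEM guarantees reward $\lambda_H$.*

Since $S_i(\mathbf g)$ is the best surplus available under the announced tariff, Theorem 3 also covers a member who curtails and then changes her consumption. Theorems 1–3 give the main result.

**Corollary 1 (Sharp threshold).** *Every $H$-member community admits an efficient, cost-causal and curtailment-proof mechanism if and only if*
$$(H-2)\,\pi^+\le2(H-1)\,\pi^-.$$

Tie-breaking matters only at the boundary of this condition.

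**Proposition 1 (Unique responses).** *For each $\varepsilon\in(0,1]$, there is a common tariff with an equal dividend under which $d_i^*$ is the unique best response of every member. It is efficient and cost-causal, and it guarantees reward $\lambda_H-\varepsilon(\pi^+-\pi^-)$.*

## IV. Limits of Other Remedies

Beyond the threshold, an operator might tolerate some curtailment and aim for nearly optimal welfare. The loss cannot be made arbitrarily small.

**Theorem 4 (Equilibrium loss).** *Suppose $\lambda_H<0$. There are an $H$-member community with a producer, fixed outputs for the other members, two levels of available generation for the producer, and $\delta>0$ with the following property. Under any cost-causal mechanism, if the producer chooses her output optimally at both levels, then at one of them welfare is at least $\delta$ below its maximum.*

An operator might instead insist on curtailment-proofness and give up some trade. Define the *gain from sharing* as welfare minus $\sum_iS_i^\pi(g_i)$.

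**Theorem 5 (No constant share of the gain).** *Normalize $\pi^+=1$. For every $\alpha\in(0,1]$, there are a community, of size depending on $\alpha$, and a number $\pi_\alpha>0$ with the following property. If $\pi^-\le\pi_\alpha$, every curtailment-proof, cost-causal mechanism realizes less than a fraction $\alpha$ of the maximum gain at some generation profile.*

Finally, the journal version [3] requires a common payment function that vanishes at zero. This excludes the dividend, and the exclusion is costly.

**Proposition 2 (Need for a fixed credit).** *Let $H\ge4$ and $\pi^+/\pi^->(H-1)/(H-3)$. Consider mechanisms that post, for each $\mathbf g$, one payment function $P$ with $P(0)=0$, to which members best respond. In some $H$-member community, no such mechanism is efficient, profit-neutral and curtailment-proof.*

## V. Numerical Results

The community simulated in [1] has $H=24$ members, for which the threshold is $\pi^+/\pi^-\le23/11\approx2.09$. The tariffs collected in [6] fall on both sides of it. The 2023 French rates quoted there have a ratio below two, and the Californian rates have a ratio of six or more.

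For illustration, take $H=24$, $\pi^+=0.20$ and $\pi^-=0.12$ dollars per kWh, so that $\lambda_{24}\approx0.047$. The table gives the producer's revenue in dollars in the limit of the communities used to prove Theorem 1.

| Producer's output (kWh) | 22 | 34 | 43 | 46 |
|---|---|---|---|---|
| Standalone NEM | 2.64 | 4.08 | 5.16 | 5.52 |
| Dynamic NEM | 4.40 | 6.80 | 8.60 | 5.52 |
| Dividend NEM | 4.40 | 4.96 | 5.38 | 5.52 |

Under Dynamic NEM, discarding 3 of 46 kWh raises her revenue by 56%. Under Dividend NEM, her revenue rises at the constant rate $\lambda_{24}$. The endpoint bounds in the proof of Theorem 1, together with Theorem 3, force this line.

## VI. Conclusion

In the single-period model with known utilities, the welfare and cost-causation guarantees of Dynamic NEM can be extended to members who control their generation exactly when $(H-2)\pi^+\le2(H-1)\pi^-$. Dividend NEM does so throughout this range and gives the best possible worst-case reward at all rates. It uses individual generation readings, whereas Dynamic NEM needs only their sum. We make no claim about group rationality, joint curtailment by several members, or misreported utilities.

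## Appendix A: Cost-Causation Axioms

Write $P_i=\tilde P_i+\pi_c^0$, where $\pi_c^0$ is the common fixed charge. As in the proofs of [1], the axioms apply to the outcome at each $\mathbf g$.

1. *Individual rationality:* $S_i\ge S_i^\pi(g_i)$.
2. *Profit-neutrality:* $\sum_iP_i=P^\pi(z_{\mathcal H})$.
3. *Equity:* $z_i=z_j$ implies $P_i=P_j$.
4. *Monotonicity:* $z_iz_j\ge0$ and $|z_i|\ge|z_j|$ imply $|\tilde P_i|\ge|\tilde P_j|$.
5. *Cost causation:* $z_i>0$ implies $\tilde P_i>0$.
6. *Cost mitigation:* $z_i<0$ implies $\tilde P_i<0$.

In [1], Axioms 5 and 6 are stated net of the fixed charge. We read Axiom 4 in the same way, since otherwise Dynamic NEM itself can violate it when the fixed charge is positive. Under either reading, Axioms 3–6 with no fixed charge, or as stated above with one, give
$$z_i\le z_j\ \Longrightarrow\ P_i\le P_j.\tag{6}$$
Theorems 4 and 5 use only Axioms 1 and 2 and property (6).

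## Appendix B: Proofs

### A. Proof of Theorem 1

Let $n=H-2$. Member 1 is a producer. Members $3,\dots,H$ are inflexible, with demand $2$ and no generation. Member 2 generates $n$ and consumes in $[0,n+2]$. Her marginal utility is continuous and strictly decreasing, with values in $(\pi^-,\pi^+)$. Put
$$A=U_2(n)-U_2(0),\qquad B=U_2(n+2)-U_2(n).$$
By letting the marginal utility drop steeply near $n$, we can make $(A,B)$ arbitrarily close to $(n\pi^+,2\pi^-)$.

Member 2 can consume her own output as a standalone customer. Individual rationality therefore gives
$$P_2\le U_2(d_2)-U_2(n).\tag{7}$$

*Output $g_1=n$.* Here $z_{\mathcal H}=d_2\ge0$, so efficiency forces $d_2=0$. Then $z_1=z_2=-n$. By equity and (7), the producer receives $-P_1=-P_2\ge A$.

*Output $g_1=2n+2$.* Here $z_{\mathcal H}=d_2-n-2\le0$, so efficiency forces $d_2=n+2$. Members $2,\dots,H$ all have net consumption $2$. By equity and (7), each pays at most $B$. The utility's bill is zero, so profit-neutrality gives $-P_1\le(n+1)B$.

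The producer's output has risen by $H$. Any guaranteed reward is thus at most $((H-1)B-A)/H$, which can be made arbitrarily close to $\lambda_H$. ∎

### B. Proof of Theorem 2

**Lemma 1 (Efficient consumption).**

*(a) The vector $\mathbf d^*$ is the unique welfare maximizer, and $P^\pi(z^*_{\mathcal H})=pz^*_{\mathcal H}$.*

*(b) If $g_{\mathcal H}$ rises by $t$, each $d_j^*$ rises by some $t_j\ge0$, and $\sum_jt_j\le t$.*

*(c) Let $q\in[\pi^-,\pi^+]$. If $g_{\mathcal H}=D(q)$, then $d_j^*=D_j(q)$ for all $j$. For $q\in(\pi^-,\pi^+)$, the inequality $g_{\mathcal H}\le D(q)$ implies $d_j^*\le D_j(q)$ for all $j$, and it holds whenever $q<p$. The same is true with all three inequalities reversed.*

*Proof.* By the definition of $p$, we have $P^\pi(z)\ge pz$ for all $z$, with equality at $z^*_{\mathcal H}$. Welfare is therefore at most $\sum_j(U_j(d_j)-pz_j)$. This sum is maximized only at $\mathbf d^*$, where the bound is attained. This proves (a).

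All $D_j$ are nonincreasing, so any two vectors $(D_j(q))_j$ and $(D_j(q'))_j$ compare coordinatewise in the same way as their sums. Moreover,
$$d^*_{\mathcal H}=\max\{D(\pi^+),\min\{g_{\mathcal H},D(\pi^-)\}\}.$$
These two facts give (b) and the comparisons in (c). Finally, $\pi^-<q<p$ gives $g_{\mathcal H}\le D(p)\le D(q)$, and the case $p<q<\pi^+$ is symmetric. ∎

For later use, we prove Theorem 2 with $r$ in (4) replaced by any measurable $\hat r$ that lies pointwise between $p$ and $r$.

By (2), (3) and (5),
$$\begin{aligned}L_i(g_i+y)&\ge\max\{p,r(y)\}&&\text{if }y<z_i^*,\\ L_i(g_i+y)&\le\min\{p,r(y)\}&&\text{if }y\ge z_i^*.\end{aligned}\tag{8}$$
The function $z\mapsto U_i(g_i+z)-T(z)$ is absolutely continuous on its feasible interval, with derivative $L_i(g_i+z)-\hat r(z)$ almost everywhere. By (8), it is maximized at $z_i^*$. Efficiency follows from Lemma 1(a).

By (5), $pz\le T(z)\le P^\pi(z)$ for all $z$. The first inequality gives $R\ge0$. The second gives
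$$S_i=\max_d\{U_i(d)-T(d-g_i)\}+R\ge S_i^\pi(g_i)+R.$$
The payments sum to $\sum_jT(z_j^*)-HR=pz_{\mathcal H}^*=P^\pi(z^*_{\mathcal H})$, which is profit-neutrality. The function $T$ is common to all members, is strictly increasing, and has $T(0)=0$. Axioms 3–6 therefore hold with $\pi_c^0=-R$. ∎

### C. Proof of Theorem 3

Fix a member $i$ and put $\kappa=1-2/H$. We write her surplus as an integral over price levels and bound the change at each level.

For a level $q\in(\pi^-,\pi^+)$, let $\zeta_j=D_j(q)-g_j$, and write $z_j$ for $z_j^*$. Lemma 1(c) gives two cases.

- The level is *abundant* if $g_{\mathcal H}\ge D(q)$. Then $\zeta_j\le z_j$ for all $j$, and we say that $j$ *covers* the interval $[\zeta_j,z_j)$. Let $w_j$ be the length of the part of $[0,z_j)$ that no member covers.
- The level is *scarce* if $g_{\mathcal H}\le D(q)$. Then $z_j\le\zeta_j$ for all $j$, and $j$ covers $[z_j,\zeta_j)$. Let $w_j$ be the length of the part of $[z_j,0)$ that no member covers.

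An interval whose right end does not exceed its left end is empty. With $\bar w=\frac1H\sum_jw_j$, define
$$\sigma_q=\begin{cases}\bar w-w_i,&q\text{ abundant},\\ \bar w-w_i-\zeta_i,&q\text{ scarce}.\end{cases}\tag{9}$$

The two formulas agree when $g_{\mathcal H}=D(q)$. In that case $z_j=\zeta_j$ for all $j$, nothing is covered, and $\sum_jz_j=0$. Both formulas then equal $\frac1H\sum_j\max\{z_j,0\}-\max\{z_i,0\}$.

**Lemma 2 (Decomposition by price level).** *Let $\phi_i(q)=\max_d\{U_i(d)-qd\}$. Then*
$$S_i(\mathbf g)=\phi_i(\pi^-)+\pi^-g_i+\int_{\pi^-}^{\pi^+}\sigma_q\,dq.$$

*Proof.* Levels above $p$ are abundant, and levels below $p$ are scarce.

Let $y\ge0$ and $p<q<\pi^+$. By (2) and (3), $r(y)>q$ holds exactly when every $j$ with $z_j>y$ has $\zeta_j>y$. This says that $y$ is uncovered at level $q$. Similarly, for $y<0$ and $\pi^-<q<p$, we have $r(y)\le q$ exactly when $y$ is uncovered.

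Hence $|r(y)-p|$ is the measure of the set of levels at which $y$ is uncovered, counting levels above $p$ if $y\ge0$ and below $p$ if $y<0$. Fubini's theorem gives
$$T(z_j)-pz_j=\int_{p}^{\pi^+}w_j\,dq+\int_{\pi^-}^{p}w_j\,dq,\tag{10}$$
with the abundant definition of $w_j$ in the first integral and the scarce definition in the second.

Since $\phi_i'=-D_i$, we also have
$$U_i(d_i^*)-pz_i=\phi_i(p)+pg_i=\phi_i(\pi^-)+\pi^-g_i-\int_{\pi^-}^p\zeta_i\,dq.$$
To obtain $S_i$, subtract (10) for $j=i$ and add its average over $j$, which is $R$. ∎

**Lemma 3 (Change at one level).** *If $g_i$ rises by $t$, then $\sigma_q$ falls by at most $\kappa t$.*

*Proof.* We may split the increase at the point where $g_{\mathcal H}=D(q)$. It therefore suffices to treat a level that stays abundant or stays scarce.

By Lemma 1(b), $\zeta_i$ falls by $t$, and $z_i$ falls by $t-t_i\in[0,t]$. For $j\ne i$, $\zeta_j$ is unchanged and $z_j$ rises by $t_j$, where $\sum_{j\ne i}t_j\le t$.

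View (9) as a function of the pairs $(z_j,\zeta_j)$. We update the pair of member $i$ first, and then the other pairs one at a time. Each pair always has either its old or its new value, so the order between $z_j$ and $\zeta_j$ is preserved.

*Abundant level.* Let $N(y)=\{j:y<\zeta_j\}$. Then $\sigma_q=\int_0^\infty\psi(y)\,dy$, where
$$\psi(y)=\begin{cases}0,&y\text{ covered},\\ |N(y)|/H-\mathbf 1\{i\in N(y)\},&y\text{ uncovered}.\end{cases}\tag{11}$$

First update $i$. At a point covered by another member, $\psi$ remains zero. At any other point, let $b=|N(y)\setminus\{i\}|$. In the three cases $y<\zeta_i$, $\zeta_i\le y<z_i$ and $z_i\le y$, the values of $\psi$ are
$$\frac{b+1}{H}-1\ \le\ 0\ \le\ \frac bH.$$
Lowering $\zeta_i$ and $z_i$ can only move $y$ to a later case. So $\sigma_q$ does not fall.

Next update $j\ne i$. This newly covers a set of length at most $t_j$, on which $j\notin N(y)$. Before the update, $\psi\le\kappa$ on that set. Indeed, if $i\in N(y)$ then $\psi\le0$, and otherwise $N(y)$ omits both $i$ and $j$. The total fall is at most $\kappa\sum_{j\ne i}t_j\le\kappa t$.

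*Scarce level.* Now let $N(y)=\{j:\zeta_j\le y\}$, and define $\psi$ by (11). Then
$$\sigma_q=-\zeta_i+\int_{-\infty}^0\psi(y)\,dy.$$

First update $i$. The function $\beta(y)=|N(y)\setminus\{i\}|/H$ is nondecreasing on $\mathbb R$, takes values in $[0,1-1/H]$, and is unaffected by this update. At a point $y<0$ that no other member covers,
$$\psi(y)=\beta(y)\,\mathbf 1\{y<z_i\}-\Big(1-\frac1H-\beta(y)\Big)\mathbf 1\{y\ge\zeta_i\}.$$
At all other negative points, $\psi$ remains zero. In terms of the old values $z_i\le\zeta_i$, the change in $\sigma_q$ is therefore at least
$$t-\int_{z_i-t}^{z_i}\beta(y)\,dy-\int_{\zeta_i-t}^{\zeta_i}\Big(1-\frac1H-\beta(y)\Big)dy\ \ge\ \frac tH.$$
The last inequality holds because $\beta$ is nondecreasing and $z_i\le\zeta_i$.

Next update $j\ne i$. This uncovers a set of length at most $t_j$. On that set, $\psi$ changes from $0$ to a value of at least $1/H-1$, because $i\in N(y)$ implies $|N(y)|\ge1$.

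The total change is at least $t/H-(1-1/H)t=-\kappa t$. ∎

Lemmas 2 and 3 give
$$S_i(\mathbf g+t\mathbf e_i)-S_i(\mathbf g)\ge\pi^-t-\kappa(\pi^+-\pi^-)t=\lambda_Ht.\qquad∎$$

### D. Proof of Proposition 1

Let $M=1+\sum_j\bar d_j$, and define
$$\theta(q)=\varepsilon\min\Big\{1,\frac{|g_{\mathcal H}-D(q)|}{M}\Big\},\qquad \hat r(y)=p+\int_p^{r(y)}(1-\theta(q))\,dq.$$
Use $\hat r$ in (4). It lies between $p$ and $r$, so Theorem 2 applies.

*Uniqueness.* Take $y\ne z_i^*$ with $\underline d_i<g_i+y<\bar d_i$, and put $\ell=L_i(g_i+y)$. Then $D_i(\ell)=g_i+y\ne d_i^*$, so $\ell\ne p$.

Suppose $\hat r(y)=\ell$. By (8), this forces $r(y)=\ell$, and in particular $\ell\in[\pi^-,\pi^+]$. Lemma 1(c) then gives $D(\ell)\ne g_{\mathcal H}$, so $\theta(\ell)>0$. Since $\theta$ is continuous and $\ell\neq p$, we obtain $\hat r(y)\ne r(y)$, a contradiction.

The derivative of the member's objective is thus strictly positive almost everywhere below $z_i^*$, and strictly negative almost everywhere above it. Her best response is unique.

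*Reward.* The integrands in (10) acquire the factor $1-\theta(q)$. Lemma 2 therefore holds with $\sigma_q$ replaced by $(1-\theta)\sigma_q+\theta\tau_q$, where $\tau_q=-\zeta_i$ at scarce levels and $\tau_q=0$ at abundant levels. The two definitions of this mixture agree at $g_{\mathcal H}=D(q)$, where $\theta=0$.

At an abundant level, $w_j\le\bar d_j$. At a scarce level, $w_j\le g_j\le D(q)$. In both cases $|\sigma_q-\tau_q|=|\bar w-w_i|\le M$.

Raise $g_i$ by $t$ within one of the two cases, and mark new values with primes. The mixture changes by
$$(1-\theta')(\sigma_q'-\sigma_q)+\theta'(\tau_q'-\tau_q)+(\theta'-\theta)(\tau_q-\sigma_q).$$
The first term is at least $-\kappa t$ by Lemma 3. The second is nonnegative. The third is at least $-\varepsilon t$, since $|\theta'-\theta|\le\varepsilon t/M$. Integrating over $q$ proves the claim. ∎

### E. Proof of Theorem 4

Take the community from the proof of Theorem 1, with $(n+1)B<A$. This is possible because $\lambda_H<0$. Choose $\eta\in(0,1)$ such that
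$$(n+1)(B+\eta\pi^+)+\eta\pi^-<A-2\eta\pi^+.\tag{12}$$
Extend member 2's consumption range to $[0,n+2+\eta]$, keeping her marginal utility continuous, strictly decreasing and inside $(\pi^-,\pi^+)$. The producer's available generation is either $c=n+\eta$ or $c'=2n+2+\eta$.

Up to a constant, welfare is $U_2(d_2)-P^\pi(n+d_2-g_1)$. Over the feasible pairs $(g_1,d_2)$, its unique maximizer is $(c,\eta)$ at the first level and $(c',n+2+\eta)$ at the second. By compactness, there is $\delta>0$, independent of the mechanism, such that a loss below $\delta$ puts both coordinates within $\eta$ of the maximizer.

Suppose that the loss is below $\delta$ at both levels.

At level $c$, we have $g_1\ge n$ and $d_2\le2\eta$. Thus $z_1\le-n\le z_2$, and (6) and (7) give
$$-P_1\ge-P_2\ge A-2\eta\pi^+.$$

At level $c'$, we have $d_2\ge n+2$. Thus $z_2\ge2$ and $z_{\mathcal H}\ge-\eta$. By (6) and (7), each of members $2,\dots,H$ pays at most $B+\eta\pi^+$. Profit-neutrality gives
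$$-P_1\le(n+1)(B+\eta\pi^+)+\eta\pi^-.$$

By (12), the producer at level $c'$ would earn strictly more by delivering the output she chooses at level $c$. This contradicts the optimality of her choice. ∎

### F. Proof of Theorem 5

Let $m=\lceil3/\alpha\rceil$ and $\gamma=1/(60m)$. Choose an integer $K$ with $\alpha K\gamma>m+2$. Put
$$b_k=(m+1)K^k,\qquad v_k=\frac{\gamma}{2^kb_k},\qquad G=b_0+\sum_{k=1}^K2^kb_k,\qquad \pi_\alpha=\frac{\gamma}{G+m}.$$
The community consists of the following members, with all utilities vanishing at zero.

- A producer, member 1.
- One inflexible consumer with demand $b_0=m+1$ and no generation.
- $m$ *sellers*, each with generation $1$, consumption range $[0,1]$, and marginal utility in $[1/8,1/4]$.
- For each $k=1,\dots,K$, a *class* of $2^k$ buyers. Each has no generation, consumption range $[0,b_k]$, and marginal utility in $[v_k,2v_k]$.

On their own, sellers consume their output and buyers consume nothing. Let $C$ be the total utility that sellers give up, and let $V$ be the buyers' total utility. The gain from sharing is
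$$\Gamma=m+1-\pi^-g_1-C+V-P^\pi(z_{\mathcal H}).$$
Suppose that a cost-causal mechanism always realizes at least a fraction $\alpha$ of the maximum gain. We show that it is not curtailment-proof.

*Output $g_1=1$.* If all sellers export their output to the inflexible consumer, the gain is at least $3m/4$.

Let $X$ be the sellers' total export under the mechanism. We have $P^\pi(z_{\mathcal H})\ge z_{\mathcal H}$, and $V$ is at most the buyers' total consumption. Hence $\Gamma\le1+X$, and so $X\ge3\alpha m/4-1\ge1$.

Some seller therefore exports at least $1/m$. By individual rationality, she receives at least $1/(8m)$. The producer exports at least as much as she does, so by (6) the producer also receives at least $1/(8m)$.

*Output $g_1=G$.* Serving every buyer fully yields a gain of at least $K\gamma$. In every outcome, $-P^\pi(z_{\mathcal H})\le\pi^-(G+m)\le\gamma$.

Call class $k$ *served* if one of its buyers consumes at least $b_{k-1}$. An unserved class has total utility at most $2^k\cdot2v_kb_{k-1}=2\gamma/K$. If no class were served, we would have
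$$\Gamma\le m+1+3\gamma<\alpha K\gamma.$$
So some class is served. Let $k$ be the last served class, and pick a buyer in it who consumes at least $b_{k-1}$. By individual rationality, she pays at most $2v_kb_k=2\gamma/2^k$. The payments of the members other than the producer are then bounded as follows.

- The inflexible consumer and the buyers of earlier classes number fewer than $2^k$, and each consumes at most $b_{k-1}$. By (6), they pay at most $2\gamma$ in total.
- Class $k$ pays at most $2\gamma$ in total, by individual rationality.
- The later classes are unserved, so they pay at most $2\gamma$ in total, again by individual rationality.
- Each seller pays at most zero, by individual rationality.

By profit-neutrality, the producer receives at most $7\gamma<1/(8m)$. She gains by curtailing from $G$ to $1$. ∎

### G. Proof of Proposition 2

Let $n=H-3$. Take a producer, $n$ inflexible consumers with unit demand, and two members $a$ and $b$ with consumption range $[0,1]$. Only the producer generates. The marginal utilities of $a$ and $b$ lie in $(\pi^-,\pi^+)$, with $u_a=U_a(1)-U_a(0)$ close to $\pi^+$ and $u_b=U_b(1)-U_b(0)$ close to $\pi^-$.

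At output $n$, efficiency requires both $a$ and $b$ to consume zero. Since $a$ best responds and $P(0)=0$, we have $P(1)\ge u_a$. By profit-neutrality, the producer receives at least $nu_a$.

At output $n+2$, efficiency requires both to consume one unit. Since $b$ best responds, the new payment function has $P(1)\le u_b$. The producer receives at most $(n+2)u_b$.

The hypothesis says that $n\pi^+>(n+2)\pi^-$. We can therefore choose the utilities so that $nu_a>(n+2)u_b$, and the producer gains by curtailing. ∎
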